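# Exact Dating of Rotational Breaks in High-Dimensional Functional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A break in factor loadings is rotational if it leaves their column space unchanged. In scalar panels such a break can in general be located only up to a bounded random error. This paper shows that exact dating becomes the rule when the factors are curves, and determines the exceptions. The factor curves are infinite-dimensional and independent up to absolute continuity. Their laws are otherwise arbitrary and may change at the break. We prove that a non-triangular rotational break can be dated exactly unless the factors it mixes are non-singular with respect to shifts and multiples of one Gaussian law, and are mixed by a correspondingly rescaled orthogonal matrix. This is a Darmois–Skitovich theorem in which equality of laws is weakened to non-singularity. We also characterize the matrices whose breaks can be dated exactly for all factor laws. With three or more factors, almost every matrix qualifies. For curves recorded at $n$ points, we find the exact worst-case exponent in $n$ of the probability of misdating. One kernel procedure attains these results without knowing the loadings, the factor laws or the number of breaks.

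**Key words and phrases:** Brascamp–Lieb inequality, change point, Darmois–Skitovich theorem, functional factor model, rotational break, singular measures.

## 1. Introduction

Panels of curves arise when many units are recorded throughout each period, as with daily pollution profiles from a network of stations. A factor model summarizes such a panel by a few common curves, and over a long sample its loadings are liable to change. A basic question is whether the date of a change can be found *exactly*, that is, with probability tending to one.

For scalar panels the answer depends on the type of break. Break points have been estimated by Ma and Su (2018), Bai, Han and Shi (2020), Baltagi, Kao and Wang (2021) and Gurdogan and Menz (2026), among others. Duan, Bai and Han (2023, 2026) distinguish *singular* breaks, which change the column space of the loadings, from *rotational* breaks, which multiply the loadings by an invertible matrix $A$. They date singular breaks exactly and rotational breaks with error $O_p(1)$. A rotational break can also be read as a change in the covariance of the factors, which is how Koo, Wong and Zhong (2023) interpret it.

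Xu, Su, Liu and You (2025) observed that one period of functional data contains enough observations to estimate the loadings. They compare the estimates from consecutive periods and apply wild binary segmentation. Their argument fixes the rotation in each period by taking the Gram matrix of that period's factor curves to be diagonal with distinct entries. Random curves need not have this property. Two independent Brownian paths have a nonzero inner product however finely they are sampled. This leaves open how much a single period reveals about a rotation.

We answer this question without a parametric model for the factors. Theorem 1 first reduces exact dating to mutual singularity of the one-period laws on the two sides of the break, and does so with a computable estimator. The main results are then as follows.

1. Theorem 2 characterizes the matrices $A$ whose breaks can be dated exactly whatever the factor laws. For these breaks the factors may also share random volatilities in an arbitrary way.
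2. Theorem 3 determines which factor laws can prevent exact dating. Outside the triangular case, the only obstruction is a Gaussian component common to the factors being mixed. The condition is necessary and sufficient when $A$ is orthogonal or has no zero entries.
3. Theorem 4 treats curves on a grid of $n$ points. The limiting probability of misdating is at most $4e^{-n\kappa(A)}$ for an explicit constant $\kappa(A)$, and no estimator has a better worst-case exponent.

The closest probabilistic result is the Darmois–Skitovich theorem, which underlies independent component analysis (Ghurye and Olkin, 1962; Comon, 1994). It assumes that mixtures of independent variables are exactly independent. Stability versions, such as that of Mahvari and Kramer (2023), assume that they are nearly independent. Dating requires a conclusion when the joint law has only an arbitrarily small part in common with a product law. The connection between singular measures and perfect classification of curves is known, particularly for Gaussian processes (Delaigle and Hall, 2012; Berrendero, Cuevas and Torrecilla, 2018).

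Several tools are borrowed. The estimator follows the kernel approach of Harchaoui, Bach and Moulines (2008), and the idea of Ritov (1990) that unknown regime laws can be learned away from the break. Theorem 2 uses the scatter functional of Tyler (1987). Theorem 3 uses stochastic localization (Eldan, 2013), in the Bayesian form of El Alaoui and Montanari (2022). Theorem 4 uses the inequality of Brascamp and Lieb (1976).

We also need a dimension-free stability lemma, which we prove but do not claim as a contribution. Related estimates for pure quantum states appear in Iyer et al. (2026) and Briët et al. (2026). Combining a local expansion with a flow follows Bianchi and Egnell (1991) and Dolbeault et al. (2025).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section 5.

## 2. Model and estimation

### 2.1 The functional factor model

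Let $\mathcal H$ be a real separable Hilbert space. The main cases are $L^2[0,1]$ for fully observed curves and $\mathbb R^n$ for curves on a grid. Matrices act on vectors of curves by forming linear combinations. For two such vectors, $[x,y]$ is the matrix with entries $\langle x_i,y_j\rangle$.

We observe
$$X_t=\alpha_kf_t+u_t\in\mathcal H^N,\qquad t\in I_k=\{t_{k-1}+1,\dots,t_k\},\quad k=1,\dots,m+1,\tag{2.1}$$
where $t_0=0$ and $t_{m+1}=T$. Here $f_t\in\mathcal H^r$ holds the factor curves and $\alpha_k$ is an $N\times r$ loading matrix.

As in Duan, Bai and Han (2026), write $\alpha_k=LB_k$, with $L$ of size $N\times R$ and $B_k$ of size $R\times r$. Call $g_t=B_kf_t$ the pseudo-factor, and let $P_k$ be its law on $I_k$. Break $k$ is *rotational* if $B_{k+1}=B_kA$ for an invertible matrix $A$, and *singular* otherwise.

The procedure has three steps. Throughout, $J=\lceil\log T\rceil$ and $\gamma=1/J$.

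### 2.2 Estimation of the common component

Let $\hat\Pi$ project onto the eigenvectors of $S=(NT)^{-1}\sum_t[X_t,X_t]$ whose eigenvalues exceed $\gamma$. Put $\hat z_t=\hat\Pi X_t/\sqrt N$.

### 2.3 Determination of the number of breaks

Let $\mathcal F$ be the reproducing kernel Hilbert space of $\mathcal K(x,y)=\exp(-\|x-y\|^2/2)$, and put $\Phi(x)=\mathcal K(x,\cdot)$. Divide $\{1,\dots,T\}$ into consecutive subintervals $G_1,\dots,G_J$ whose lengths differ by at most one. Writing $\operatorname{ave}_G$ for the average over $t\in G$, define
$$\hat d_i=\big\|\operatorname{ave}_{G_{i+1}}\Phi(\hat z_t)-\operatorname{ave}_{G_{i-1}}\Phi(\hat z_t)\big\|_{\mathcal F},\qquad 2\le i\le J-1 .$$
The estimate $\hat m$ is the number of maximal runs of consecutive indices with $\hat d_i>\gamma$.

### 2.4 Estimation of the break points

Suppose the $k$th run is $i',\dots,i''$. Put $G^-=G_{i'-1}$, $G^+=G_{i''+1}$ and $W=G_{i'-1}\cup\dots\cup G_{i''+1}$. Let $\hat h\in\mathcal F$ minimize
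$$\tfrac12\operatorname{ave}_{G^-}\{h(\hat z_t)+1\}^2+\tfrac12\operatorname{ave}_{G^+}\{h(\hat z_t)-1\}^2+\gamma\|h\|_{\mathcal F}^2 .\tag{2.2}$$
This requires solving one linear system. The break point is estimated by
$$\hat t_k\in\arg\min_{v\in W}\sum_{t\in W,\ t\le v}\hat h(\hat z_t).\tag{2.3}$$
We set $\hat t_k=0$ if $k>\hat m$.

## 3. Theoretical properties

### 3.1 Reduction to a single period

Limits are taken as $T\to\infty$ with $N=N_T$. The constants $C$ and $a\in(0,1/2)$ below need not be known.

**Assumption 1.** The integers $m,r,R$ are fixed, and $t_k/T\to\tau_k$ with $0<\tau_1<\dots<\tau_m<1$. The matrix $L$ is nonrandom and $L^\top L=N\mathbb I_R$. The matrices $B_k$ are fixed and have rank $r$, and $(B_1,\dots,B_{m+1})$ has rank $R$.

**Assumption 2.**

(i) On each $I_k$, the factors are distributed as a stretch of a fixed stationary ergodic process, with $E\|f_t\|^2<\infty$ and $E[f_t,f_t]$ nonsingular.

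(ii) For this process and each $l\ge1$, there is a copy $f_l^*$ of $f_l$, independent of $f_0$, such that $E\min(1,\|f_l-f_l^*\|)\le Cl^{-2a}$.

(iii) $P_k\ne P_{k+1}$ for $k=1,\dots,m$.

**Assumption 3.** Uniformly in $t$, $E\|u_t\|^2\le CN$ and $E\|L^\top u_t/N\|^2\le CT^{-2a}$. Moreover, $\|(NT)^{-1}\sum_t[u_t,u_t]\|_2=O_p(T^{-2a})$.

Assumption 2(ii) allows polynomial $\beta$-mixing and stable functional autoregressions. Assumption 3 allows the usual weak serial and cross-sectional dependence when $N$ grows at least as fast as some power of $T$. It does not restrict dependence within an error curve.

Define the *overlap* of two laws by $\omega(P,Q)=\int\min(dP,dQ)$. It is zero exactly when $P$ and $Q$ are mutually singular. Put $\omega_k=\omega(P_k,P_{k+1})$.

**Theorem 1.** *(i) Under Assumptions 1–3, $P(\hat m=m)\to1$. For each $k\le m$, we have $\hat t_k-t_k=O_p(1)$ and*
$$\limsup_{T\to\infty}P(\hat t_k\ne t_k)\le4\omega_k .$$
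*(ii) Suppose also that the factors are independent over $t$ and independent of the errors. Consider the two models that differ only in whether the $k$th break is at $t_k$ or at $t_k+1$. Any estimator, even one that knows both models, misses the date with probability at least $\omega_k/2$ under one of them.*

For a rotational break, let $\mu$ and $\nu$ be the laws of $f_t$ before and after it. Write $A\nu$ for the image of $\nu$ under $A$. Since $B_k$ is injective,
$$\omega_k=\omega(\mu,A\nu).$$
For scalar factors with positive densities this overlap is positive. By part (ii), the $O_p(1)$ error in the scalar literature therefore cannot in general be removed.

### 3.2 Fully observed curves

In this subsection $\mathcal H$ has infinite dimension. Call a law on $\mathcal H$ *infinite-dimensional* if it gives no mass to any finite-dimensional subspace.

**Assumption 4.** In each regime, the law of $f_t$ is absolutely continuous with respect to the product of its $r$ marginals, and each marginal is infinite-dimensional.

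The first requirement holds for independent factors, for factors with finite mutual information, and for factors that are independent given a discrete latent state. Some restriction on dependence is unavoidable. If $f=\Xi\varepsilon$, where $\Xi$ is an independent random matrix with a positive density, then $f$ and $Af$ have equivalent laws for every invertible $A$.

A square matrix is *irreducible* if no permutations of its rows and of its columns make it block triangular with at least two square diagonal blocks. Every invertible $A$ can be permuted into block lower triangular form with irreducible diagonal blocks, which we call *the blocks of $A$*. The permutations only relabel the factors on the two sides of the break. We call the break *triangular* if all blocks have size one.

A block $A_0$ is *rigid* if $A_0VA_0^\top$ is diagonal for some positive diagonal matrix $V$. Equivalently, it becomes orthogonal after its rows and columns are rescaled.

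For positive diagonal matrices $U$ and $V$, let $\psi_1,\dots,\psi_r$ be the squared singular values of $U^{-1/2}AV^{1/2}$. Define
$$\mathcal I_\theta(U,V)=\frac12\sum_{q=1}^r\{\log(1-\theta+\theta\psi_q)-\theta\log\psi_q\},\qquad \kappa(A)=\inf_{U,V}\max_{0\le\theta\le1}\mathcal I_\theta(U,V).\tag{3.1}$$

**Theorem 2.** *For an invertible matrix $A$, the following are equivalent:*

*(i) $\omega(\mu,A\nu)=0$ for all $\mu,\nu$ satisfying Assumption 4;*

*(ii) $\kappa(A)>0$;*

*(iii) some block of $A$ is not rigid.*

*When these hold, the overlap remains zero if the factor curves are multiplied by nonzero random scalars, which may depend arbitrarily on each other and on the curves. When they fail, there are independent Gaussian factors satisfying Assumption 4 whose overlap is arbitrarily close to one.*

A matrix without zero entries is irreducible, and the rigid matrices form a set of dimension at most $2r-1+r(r-1)/2$. This is less than $r^2$ when $r\ge3$. With three or more factors, therefore, one Lebesgue-null set contains every $A$ that can escape exact dating under Assumption 4.

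That set includes the orthogonal matrices, which are the rotational breaks allowed by the normalization $\alpha_k^\top\alpha_k=N\mathbb I_r$. Our main theorem shows that even these escape only for special factors. Write $\nu_q$ for the marginals of $\nu$.

**Theorem 3.** *Let $\mu,\nu$ satisfy Assumption 4, and suppose that $\omega(\mu,A\nu)>0$. Let $A_0$ be any block of $A$ of size at least two, with column set $\mathcal Q$. Then there are a covariance operator $\Sigma$, curves $\beta_q$ and numbers $v_q>0$, $q\in\mathcal Q$, such that*

*(a) $A_0\operatorname{diag}(v_q)A_0^\top$ is diagonal;*

*(b) for every $q\in\mathcal Q$, the law $\nu_q$ is not singular with respect to the Gaussian law $\mathcal N(\beta_q,v_q\Sigma)$.*

*Conversely, suppose that $A$ vanishes outside its blocks, as it does when it is orthogonal or has no zero entries. Let $\nu$ be a product law satisfying Assumption 4, and suppose (a) and (b) hold for every block of size at least two. Then $\omega(\mu,A\nu)>0$ for some product law $\mu$ satisfying Assumption 4.*

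Theorems 2 and 3 need no moments, densities or smoothness. Together with Theorem 1 they give the following.

**Corollary 1.** *Let Assumptions 1–4 hold. Suppose each break is either singular, or rotational with a block of size at least two for which (a) and (b) cannot both be met. Then*
$$P(\hat m=m,\ \hat t_1=t_1,\dots,\hat t_m=t_m)\to1 .$$

Since $\mu$ is arbitrary in Theorem 3, the theorem also separates loadings from factors. After any break covered by Corollary 1, the law of one period's common component is singular to every law that the old loadings can generate under Assumption 4.

Two examples show both sides of Theorem 3.

- Let the factors be independent fractional Brownian motions with distinct Hurst indices. By the Feldman–Hájek dichotomy, (b) would make two of their laws equivalent after rescaling. Their different path regularity rules this out, so every non-triangular break is dated exactly.
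- Let the factors be diffusions started at zero, with bounded drifts and independent standard Brownian drivers. By Girsanov's theorem, their joint law is equivalent to Wiener measure. Every orthogonal break then has positive overlap, although the factors need not be Gaussian.

### 3.3 Curves observed on a grid

Now take $\mathcal H=\mathbb R^n$. Let $\mathcal P_n$ be the set of product laws on $(\mathbb R^n)^r$ that have Lebesgue densities. Dependence within each curve is unrestricted.

**Theorem 4.** *For every invertible $A$, every $n$ and all $\mu,\nu\in\mathcal P_n$,*
$$\omega(\mu,A\nu)\le e^{-n\kappa(A)}.$$
*The exponent is exact:*
$$\lim_{n\to\infty}\frac1n\log\sup_{\mu,\nu\in\mathcal P_n}\omega(\mu,A\nu)=-\kappa(A).$$
*The limit is unchanged if the supremum is restricted to Gaussian laws. For $A=\begin{pmatrix}1&b\\b&1\end{pmatrix}$ with $|b|<1$, we have $\kappa(A)=-\frac12\log(1-b^2)$.*

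By Theorem 1, the limiting probability that (2.3) misdates the break is at most $4e^{-n\kappa(A)}$, and no estimator has a better worst-case exponent. For $b=1/2$ and $n=100$, the bound is below $2.3\times10^{-6}$, whatever the factor densities.

## 4. Conclusion

For scalar factors with positive densities, exact dating requires the loading space to change. For functional factors satisfying Assumption 4, it can fail only for triangular breaks and for rigid mixtures of factors with a common Gaussian component.

The results have three limitations. First, we do not give a criterion for each factor law when $A$ has only blocks of size one, and Theorem 3 gives only necessary conditions when $A$ has nonzero entries outside its blocks. The estimator still dates such a break exactly whenever its overlap is zero. Second, Theorem 1 is a limit for fixed laws, strong factors and finitely many breaks. It gives no finite-sample rate, and we have not studied the procedure numerically. Third, the procedure reports every change in the law of the common component, including changes due to the factors alone.

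## 5. Proofs

We first collect notation. The symbols $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms. Fix an orthonormal basis of $\mathcal H$, and let $\pi_n$ project each curve onto its first $n$ coordinates.

The Hellinger affinity is $\rho(P,Q)=\int\sqrt{dP\,dQ}$, and the Hellinger distance is $d_H=(2-2\rho)^{1/2}$. We use these standard facts:

- $\rho>0$ if and only if $\omega>0$. Also $1-\omega\le d_H$ and $d_H^2\le\|P-Q\|_1$.
- $\rho$ is multiplicative over finite or countable products and is jointly concave.
- $\rho$ does not decrease when the same Markov kernel is applied to both laws.
- $\rho$ is jointly upper semicontinuous under weak convergence.

If $p_0$ and $p_1$ are the densities of $\mathcal N(0,U)$ and $\mathcal N(0,AVA^\top)$ on $\mathbb R^r$, direct integration gives $\int p_0^\theta p_1^{1-\theta}=e^{-\mathcal I_\theta(U,V)}$, where
$$2\mathcal I_\theta(U,V)=\log\det\{(1-\theta)U+\theta AVA^\top\}-(1-\theta)\log\det U-\theta\log\det(AVA^\top).\tag{A.1}$$

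**Proof of Theorem 1:** We prove (i) in four steps.

*Step 1: the common component.* Put $z_t=Lg_t/\sqrt N$, $\Pi=LL^\top/N$ and $S_0=T^{-1}\sum_t[z_t,z_t]$. By the ergodic theorem and Assumptions 1 and 2, the $R$ largest eigenvalues of $S_0$ have positive limits in probability. The remaining eigenvalues are zero.

Assumption 3 and the Cauchy–Schwarz inequality give $\|S-S_0\|_2=O_p(T^{-a})$. By Weyl's inequality, exactly $R$ eigenvalues of $S$ exceed $\gamma$ with probability tending to one. The Davis–Kahan theorem then gives $\|\hat\Pi-\Pi\|_2=O_p(T^{-a})$. Since $\sqrt N(\hat z_t-z_t)=(\hat\Pi-\Pi)X_t+\Pi u_t$,
$$\|\hat z_t-z_t\|\le\xi_T\zeta_t,\qquad \zeta_t=\frac{\|X_t\|}{\sqrt N}+\frac{T^a\|L^\top u_t\|}{N},\tag{A.2}$$
where $\xi_T=O_p(T^{-a})$ does not depend on $t$, and $\max_tE\zeta_t=O(1)$.

The map $g\mapsto Lg/\sqrt N$ is an isometry. We may therefore regard population quantities as defined on $\mathcal H^R$, independently of $N$.

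*Step 2: the number of breaks.* Let $\Psi$ be either $\Phi$ or $\Phi\otimes\Phi$. Both maps are Lipschitz and take values of norm one. Within a regime, Assumption 2(ii) gives
$$|E\langle\Psi(z_0)-E\Psi(z_0),\Psi(z_l)-E\Psi(z_l)\rangle|\le Cl^{-2a}.$$
Sum these covariances within each subinterval, sum over the $J$ subintervals, and use (A.2). This yields
$$\max_k\max_{i:\,G_i\subset I_k}\Big\|\operatorname{ave}_{G_i}\Psi(\hat z_t)-\int\Psi\,dP_k\Big\|=O_p(JT^{-a}).\tag{A.3}$$

Next, a finite signed measure $\sigma$ with $\int\Phi\,d\sigma=0$ must vanish. Indeed, for every $y$, the entire function
$$w\mapsto\int e^{w\langle x,y\rangle-\|x\|^2/2}\,\sigma(dx)$$
vanishes on the real line, and hence at $w=\sqrt{-1}$. Thus $e^{-\|x\|^2/2}\sigma(dx)$ has zero Fourier transform. It follows that $\int\Phi\,dP_k\ne\int\Phi\,dP_{k+1}$. It also follows that $\mathcal F$ is dense in $L^2(M)$ for every law $M$.

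Let $G_{i_k}$ be the subinterval containing $t_k$. By (A.3), $\hat d_{i_k}$ has a positive limit. Also $\hat d_i=o_p(\gamma)$, uniformly over indices at distance at least two from every $i_k$. With probability tending to one, there are therefore exactly $m$ runs, and the $k$th contains $i_k$ and lies in $\{i_k-1,i_k,i_k+1\}$. On this event $G^-\subset I_k$, $G^+\subset I_{k+1}$ and $t_k\in W\subset I_k\cup I_{k+1}$.

*Step 3: the classifier.* Put $M=(P_k+P_{k+1})/2$, $p=dP_k/dM$ and $q=dP_{k+1}/dM=2-p$. Let $h^*=q-1=1-p$.

The minimizer of (2.2) is $\hat h=(\hat\Omega+\gamma)^{-1}\hat b$, where $\hat\Omega$ and $\hat b$ are the sample versions of
$$\Omega=\int\Phi\otimes\Phi\,dM,\qquad b=\int h^*\Phi\,dM .$$
Let $h_\gamma=(\Omega+\gamma)^{-1}b$. Then $\|h_\gamma\|_{\mathcal F}\le J$. By (A.3) and the resolvent identity, $\|\hat h-h_\gamma\|_{\mathcal F}=O_p(J^3T^{-a})$.

The function $h_\gamma$ minimizes $\|h-h^*\|_{L^2(M)}^2+\gamma\|h\|_{\mathcal F}^2$. Since $\mathcal F$ is dense, $h_\gamma\to h^*$ in $L^2(M)$. Moreover,
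$$|\hat h(\hat z_t)-h^*(g_t)|\le|h_\gamma-h^*|(g_t)+\|\hat h-h_\gamma\|_{\mathcal F}+J\xi_T\zeta_t.\tag{A.4}$$

Average (A.4) over $t_k-l<t\le t_k$ and take the maximum over all such intervals in $W$. The result is $o_p(1)$. For the first term this follows from the maximal ergodic inequality. For the last it follows from
$$\max_l\frac1l\sum_{j=1}^l\zeta_{t_k+1-j}\le\sum_{j=1}^{t_k}\frac{\zeta_{t_k+1-j}}{j}=O_p(\log T).$$

*Step 4: the date.* If $\hat t_k=t_k-l$ with $l\ge1$, then (2.3) implies $\sum_{t_k-l<t\le t_k}\hat h(\hat z_t)\ge0$. Let $\bar q_l$ be the average of $q(g_t)$ over the last $l$ periods of the stationary process of regime $k$. By Step 3, for $0<\epsilon<1$ and $l_0\ge1$,
$$\limsup_TP(\hat t_k\le t_k-l_0)\le P\Big(\sup_{l\ge l_0}\bar q_l\ge1-\epsilon\Big).$$

The variable $q(g_t)$ is nonnegative and has mean $\int pq\,dM\le2\omega_k$. For $l_0=1$, the maximal ergodic inequality bounds the right side by $2\omega_k/(1-\epsilon)$. We also have $\int pq\,dM=1-\int h^{*2}dM<1$. For small $\epsilon$, the ergodic theorem therefore shows that the right side tends to zero as $l_0\to\infty$.

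The same argument, with $p$ in place of $q$, applies after the break. Adding the two bounds and letting $\epsilon\to0$ proves (i).

For (ii), the data in both models are the same function of $g_{t_k+1}$ and of other variables that are independent of it and have a common law. The total variation distance between the models is thus at most $1-\omega_k$. The two error probabilities sum to at least $\omega_k$. $\square$

**Lemma C.1.** *The following are equivalent: (i) $\kappa(A)=0$; (ii) there are positive diagonal matrices $D_j,D_j'$ such that $D_jAD_j'$ converges to an orthogonal matrix; (iii) every block of $A$ is rigid.*

**Proof of Lemma C.1:** At $\theta=1/2$, a summand in (3.1) equals $\log\cosh(\frac12\log\psi_q)$. Each summand tends to zero uniformly in $\theta$ as $\psi_q\to1$. So $\kappa(A)=0$ exactly when rescaling can bring all singular values arbitrarily close to one. By compactness, this is equivalent to (ii).

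Assume (iii), and rescale so that all blocks are orthogonal. Multiply the rows of the $i$th block by $\epsilon^i$ and its columns by $\epsilon^{-i}$. The blocks are unchanged, while the entries below them tend to zero with $\epsilon$. This gives (ii).

Assume (ii). The limit is orthogonal and block triangular, so it is block diagonal. Each block $A_0=(a_{pq})$ thus has a sequence of rescalings $(d_pa_{pq}d_q')$ converging to an orthogonal matrix. Permute the columns so that this limit has a nonzero diagonal.

Then $d_qd_q'$ has a positive limit, and $d_pd_q'$ is bounded whenever $a_{pq}\ne0$. Hence $d_p/d_q$ is bounded whenever $a_{pq}\ne0$. By irreducibility, the directed graph formed by these pairs is strongly connected, so all ratios $d_p/d_q$ are bounded. Normalize $d_1=1$ and pass to a subsequence. All scale factors then have positive limits, and $A_0$ is rigid. $\square$

**Proof of Theorem 2:** Lemma C.1 shows that (ii) and (iii) are equivalent.

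Assume (ii). We construct inner products in which independent factor curves are nearly orthogonal. Let $\bar\mu$ and $\bar\nu$ be the products of the marginals of $\mu$ and $\nu$, and let $M$ be the average of these $2r$ marginals. Fix an integer $K$.

Independent draws $x_1,\dots,x_K$ from $M$ are almost surely linearly independent. If $e_1,\dots,e_K$ are independent Gaussian curves with injective covariance, then the matrix $(\langle e_i,x_j\rangle)$ is almost surely invertible. By Fubini's theorem, we can fix $e_1,\dots,e_K$ so that this remains true. The image of $M$ under $x\mapsto(\langle e_i,x\rangle)_{i\le K}$ then gives no mass to any proper subspace of $\mathbb R^K$.

For any law on $\mathbb R^K$ with this property, there is an invertible matrix $Z$ such that $Zx/\|Zx\|$ has second moment matrix $\mathbb I_K/K$ (Tyler, 1987; Dümbgen and Tyler, 2005). We obtain a linear map $\mathcal T:\mathcal H\to\mathbb R^K$ such that
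$$\sum_{i=1}^{2r}M_i=\frac{2r}K\,\mathbb I_K,$$
where $M_i$ is the second moment matrix of $\mathcal Tx/\|\mathcal Tx\|$ under the $i$th marginal.

For independent draws from marginals $i$ and $j$, the expected squared cosine between their images is $\operatorname{tr}(M_iM_j)\ge0$. These traces sum to $4r^2/K$ over all $i,j$. For $x\in\mathcal H^r$, let $\operatorname{Cor}(x)$ be the matrix of cosines between $\mathcal Tx_1,\dots,\mathcal Tx_r$. For $0<\eta<1$, put
$$\mathcal S_K=\{x:\ \mathcal Tx_q\ne0\text{ for all }q,\ \ \|\operatorname{Cor}(x)-\mathbb I_r\|_F\le\eta\}.$$
Markov's inequality gives
$$\bar\mu(\mathcal S_K^c)+\bar\nu(\mathcal S_K^c)\le\frac{4r^2}{K\eta^2}.\tag{A.5}$$

Suppose that both $x$ and $Ax$ lie in $\mathcal S_K$. With $D'=\operatorname{diag}(\|\mathcal Tx_q\|)$ and $D^{-1}=\operatorname{diag}(\|\mathcal T(Ax)_p\|)$, we have
$$\operatorname{Cor}(Ax)=(DAD')\operatorname{Cor}(x)(DAD')^\top .$$
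All squared singular values of $DAD'$ then lie between $(1-\eta)/(1+\eta)$ and its reciprocal. Since $\kappa(A)>0$, this is impossible for a sufficiently small $\eta$ depending only on $A$. For this $\eta$,
$$\omega(\mu,A\nu)\le\mu(\mathcal S_K^c)+(A\nu)(\mathcal S_K)\le\mu(\mathcal S_K^c)+\nu(\mathcal S_K^c).$$
By (A.5) and absolute continuity, the right side tends to zero as $K\to\infty$. This proves (i). Membership in $\mathcal S_K$ is unchanged when the curves are multiplied by nonzero scalars, which proves the assertion about random scalars.

Finally, suppose $\kappa(A)=0$, and let $\epsilon>0$. Choose $U_j,V_j$ with $\mathcal I_{1/2}(U_j,V_j)\le\epsilon2^{-j}$. Multiplying both by a common constant, we may assume that their traces are at most $2^{-j}$. Let the vectors of $j$th coordinates of the $r$ curves be independent over $j$, with law $\mathcal N(0,U_j)$ under $\mu$ and $\mathcal N(0,V_j)$ under $\nu$.

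These are Gaussian product laws satisfying Assumption 4, and $\rho(\mu,A\nu)\ge e^{-\epsilon}$. So (i) fails, and the overlap can be arbitrarily close to one. $\square$

Four lemmas are used to prove Theorem 3. None of them requires Assumption 4. Let $\mathcal G$ be the family of laws $\bigotimes_{q=1}^r\mathcal N(\beta_q,\Sigma)$, where the common covariance $\Sigma$ may be degenerate. Put $\rho_*(\nu)=\sup_{\Gamma\in\mathcal G}\rho(\nu,\Gamma)$.

**Lemma C.2.** *Suppose that $\nu^{(j)}\to\nu$ weakly, $\Gamma_j\in\mathcal G$ and $\rho(\nu^{(j)},\Gamma_j)\to\rho_0>0$. Then $\rho(\nu,\Gamma)\ge\rho_0$ for some $\Gamma\in\mathcal G$.*

**Proof of Lemma C.2:** Choose a compact set $\mathcal D$ with $\nu^{(j)}(\mathcal D^c)\le\rho_0^2/16$ for all $j$. We have
$$\rho(\nu^{(j)},\Gamma_j)\le\Gamma_j(\mathcal D)^{1/2}+\nu^{(j)}(\mathcal D^c)^{1/2}.$$
Hence $\Gamma_j(\mathcal D)\ge c_0:=\rho_0^2/4$ for large $j$.

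Suppose a Gaussian element $Z$ with covariance $\Omega$ satisfies $P(\|Z\|\le b)\ge c_0$. Then
$$c_0e^{-1/2}\le Ee^{-\|Z\|^2/(2b^2)}\le\det(\mathbb I+\Omega/b^2)^{-1/2}\le(1+\operatorname{tr}\Omega/b^2)^{-1/2}.$$
So $\operatorname{tr}\Omega\le eb^2/c_0^2$. Chebyshev's inequality gives $\|EZ\|\le b+(2\operatorname{tr}\Omega/c_0)^{1/2}$. Thus $E\|Z\|^2\le C(c_0)b^2$.

Apply this bound to $Z_j\sim\Gamma_j$ and to $Z_j-\pi_nZ_j$. Since $\sup_{x\in\mathcal D}\|x-\pi_nx\|\to0$, the sequence $\Gamma_j$ is tight. Any weak limit is a product of Gaussian laws whose characteristic functions have the same modulus, so it belongs to $\mathcal G$. Upper semicontinuity of $\rho$ completes the proof. $\square$

**Lemma C.3.** *Let $O$ be an irreducible orthogonal matrix of size $r\ge2$. There is $c=c(O)\in(0,1]$ with the following property. For every $n$ and all $\mu,\nu\in\mathcal P_n$, the numbers $\delta=\{1-\rho_*(\nu)^2\}^{1/2}$ and $\epsilon=d_H(O\nu,\mu)$ satisfy*
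$$c\delta\le\epsilon+6\delta^2 .$$

**Proof of Lemma C.3:** We may assume $\epsilon\le\delta$. By Lemma C.2, $\rho_*(\nu)$ is attained at some $\Gamma=\bigotimes_q\mathcal N(\beta_q,\Sigma)$. The matrix $\Sigma$ is invertible because $\nu$ has a density.

Write $y=Ox$, and change variables by
$$x_q\mapsto\Sigma^{-1/2}(x_q-\beta_q),\qquad y_p\mapsto\Sigma^{-1/2}\{y_p-(O\beta)_p\}.$$
This preserves the relation $y=Ox$, both product structures, $\delta$ and $\epsilon$. We may thus take $\Gamma$ to be standard Gaussian. Under $\Gamma$, the vector $y$ is also standard Gaussian. All norms and expectations below refer to $\Gamma$.

The functions $\varphi=\sqrt{d\nu/d\Gamma}(x)$ and $\varphi'=\sqrt{d\mu/d\Gamma}(y)$ have norm one, and $\|\varphi-\varphi'\|=\epsilon$. Write $\varphi=\prod_q\varphi_q(x_q)$ with $\|\varphi_q\|=1$, and split each factor into its mean and its centered part. Expanding the product gives an orthogonal decomposition
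$$\varphi=E\varphi+F+\Delta,\qquad F=\sum_qF_q(x_q),$$
where $F$ collects the terms with exactly one centered factor.

Consider independent trials with success probabilities $1-(E\varphi_q)^2$. The probability of at least one success is $\delta^2=\|F+\Delta\|^2$. The probability of at least two is $\|\Delta\|^2$, and conditioning on the first success bounds it by $\delta^4$. Hence $\|\Delta\|\le\delta^2$.

In the same way, $\varphi'=E\varphi'+F'+\Delta'$, where $F'$ is a sum of centered functions of the individual $y_p$ and
$$\|\Delta'\|\le\|\varphi'-E\varphi'\|^2\le(\delta+\epsilon)^2 .$$
Therefore
$$\|F\|\ge\delta-\delta^2,\qquad\|F-F'\|\le\epsilon+5\delta^2.\tag{A.6}$$

Let $F_{qj}$ be the component of $F_q$ in the Hermite polynomials of degree $j$ on $\mathbb R^n$. The Gaussian family is differentiable in quadratic mean and $\Gamma$ maximizes the affinity, so $\varphi$ is orthogonal to the scores of $\mathcal G$ at $\Gamma$. These scores are the linear functions of each $x_q$, and the functions $\sum_q\chi(x_q)$ with $\chi$ of Hermite degree two. Constants and $\Delta$ are orthogonal to them. It follows that
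$$F_{q1}=0\ \text{ for all }q,\qquad\sum_qF_{q2}=0.\tag{A.7}$$

The projection of $F$ onto sums of centered functions of the $y_p$ is $\tilde F=\sum_pE(F\mid y_p)$. Mehler's formula gives $E\{F_{qj}(x_q)\mid y_p\}=o_{pq}^jF_{qj}(y_p)$, so
$$\|\tilde F\|^2=\sum_{j\ge2}\sum_p\Big\|\sum_qo_{pq}^jF_{qj}\Big\|^2 .$$

For $j\ge3$, the absolute row and column sums of the matrix $(o_{pq}^j)$ are at most $\lambda_1=\max|o_{pq}|$. Its spectral norm is therefore at most $\lambda_1$, and $\lambda_1<1$ by irreducibility.

For $j=2$, Jensen's inequality gives $\sum_p(\sum_qo_{pq}^2w_q)^2\le\sum_qw_q^2$ for $w\in\mathbb R^r$. Equality requires $w$ to be constant on the support of each row, which by irreducibility makes $w$ constant. So $(o_{pq}^2)$ has norm $\lambda_2<1$ on vectors with zero sum.

Apply these two bounds to each Hermite coefficient and use (A.7). We get $\|\tilde F\|\le\lambda\|F\|$, where $\lambda=\max(\lambda_1,\lambda_2)$. With $c=(1-\lambda^2)^{1/2}$,
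$$\|F-F'\|\ge\|F-\tilde F\|\ge c\|F\|.$$
Combining this with (A.6) proves the lemma. $\square$

**Lemma C.4.** *Let $O$ and $c$ be as in Lemma C.3. If $\mu,\nu$ are product laws on $\mathcal H^r$ with $d_H(O\nu,\mu)<c^2/24$, then $\rho_*(\nu)>0$.*

**Proof of Lemma C.4:** Let $\nu_{n,\sigma}$ be the law of $\pi_nx+\sigma\xi$, where $x\sim\nu$ and $\xi$ is an independent standard Gaussian vector in $(\mathbb R^n)^r$. Define $\mu_{n,\sigma}$ in the same way. Both laws belong to $\mathcal P_n$. Since $O\xi$ has the law of $\xi$, this smoothing commutes with $O$. Hence
$$d_H(O\nu_{n,\sigma},\mu_{n,\sigma})<c^2/24\qquad\text{for all }n\text{ and }\sigma>0 .$$

Fix $n$ and put $\delta(\sigma)=\{1-\rho_*(\nu_{n,\sigma})^2\}^{1/2}$. This function is continuous, because
$$|\rho_*(\nu_{n,\sigma})-\rho_*(\nu_{n,\sigma'})|\le d_H(\nu_{n,\sigma},\nu_{n,\sigma'})\le d_H\{\mathcal N(0,\sigma^2\mathbb I),\mathcal N(0,\sigma'^2\mathbb I)\}.$$
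It tends to zero as $\sigma\to\infty$, because concavity gives
$$\rho\{\nu_{n,\sigma},\mathcal N(0,\sigma^2\mathbb I)\}\ge E\exp\{-\|\pi_nx\|^2/(8\sigma^2)\}.$$

Lemma C.3 excludes the value $\delta(\sigma)=c/12$. Thus $\delta(\sigma)<c/12$ for every $\sigma>0$, and in particular $\rho_*(\nu_{n,\sigma})>1/2$. Since $\nu_{n,1/n}\to\nu$ weakly, Lemma C.2 applied along a subsequence gives the result. $\square$

The last lemma converts an arbitrarily small overlap into near equality while preserving both product structures.

**Lemma C.5.** *Let $O$ be orthogonal, and let $\mu,\nu$ be product laws on $\mathcal H^r$ with $\omega(\mu,O\nu)>0$. For every $\epsilon>0$, there are product laws $\mu'\ll\mu$ and $\nu'\ll\nu$ with $d_H(O\nu',\mu')<\epsilon$.*

**Proof of Lemma C.5:** Put $M=(\mu+O\nu)/2$ and $p=d\mu/dM$, so that $d(O\nu)/dM=2-p$. Draw $Y\sim M$ and observe
$$Z_l=\pi_lY+\xi_l,\qquad l=1,2,\dots,$$
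where the $\xi_l$ are independent standard Gaussian vectors in $(\mathbb R^l)^r$. The conditional law $M_n$ of $Y$ given $Z_1,\dots,Z_n$ is proportional to $w_nM$, where
$$w_n(y)=\exp\Big(-\frac12\sum_{l\le n}\|Z_l-\pi_ly\|^2\Big).$$

The weight $w_n(y)$ is a product of functions of $y_1,\dots,y_r$. Since $\|Z_l-\pi_lOx\|=\|O^\top Z_l-\pi_lx\|$, the weight $w_n(Ox)$ is also a product of functions of $x_1,\dots,x_r$. Hence
$$\mu^{(n)}(dy)\propto w_n(y)\,\mu(dy),\qquad\nu^{(n)}(dx)\propto w_n(Ox)\,\nu(dx)$$
are product laws, equivalent to $\mu$ and $\nu$ respectively.

Let $p_n=\int p\,dM_n\in(0,2)$ and $e_n=\int|p-p_n|\,dM_n$. The densities of $\mu^{(n)}$ and $O\nu^{(n)}$ with respect to $M_n$ are $p/p_n$ and $(2-p)/(2-p_n)$. Comparing each law with $M_n$ gives
$$\|\mu^{(n)}-O\nu^{(n)}\|_1\le\frac{e_n}{p_n}+\frac{e_n}{2-p_n}.\tag{A.8}$$

Each coordinate of $Y$ is observed infinitely often. By the law of large numbers, $Y$ is almost surely a function of $(Z_l)_{l\ge1}$. Martingale convergence gives $p_n\to p(Y)$ almost surely and $Ee_n=E|p(Y)-p_n|\to0$. Along a subsequence, $e_n\to0$ almost surely.

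The event $0<p(Y)<2$ has positive probability because the overlap is positive. On this event, the right side of (A.8) tends to zero almost surely along the subsequence. One such realization and a large $n$ give the required laws. $\square$

**Proof of Theorem 3:** Replacing $\mu$ and $\nu$ by the products of their marginals keeps the overlap positive, by Assumption 4. So assume that both are product laws. By Theorem 2, every block of $A$ is rigid. Write $A_0=DOV^{-1/2}$, where $O$ is orthogonal and $D$ and $V=\operatorname{diag}(v_q)$ are positive diagonal. This gives (a). The matrix $O$ has the same zero pattern as $A_0$, so it is irreducible.

We next isolate the block. Put $A$ in block lower triangular form and write $y=Ax$. Let $y^0$ be the rows of $y$ belonging to $A_0$, and let $y^-$ be the rows of the earlier blocks. The vector $y^-$ is an invertible function of the earlier blocks of $x$. Under $A\nu$, the conditional law of $y^0$ given $y^-$ is therefore a translate of $A_0\nu_{\mathcal Q}$, where $\nu_{\mathcal Q}=\bigotimes_{q\in\mathcal Q}\nu_q$. Under $\mu$, this conditional law is a fixed product law.

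The normalized measure $\min(\mu,A\nu)$ is absolutely continuous with respect to both $\mu$ and $A\nu$. Its conditional law of $y^0$ given $y^-$ is then, almost surely, absolutely continuous with respect to both conditional laws above. Hence some translate of $A_0\nu_{\mathcal Q}$ has positive overlap with a product law. Translations and diagonal matrices preserve product laws, so $O(V^{-1/2}\nu_{\mathcal Q})$ also has positive overlap with a product law.

Apply Lemma C.5 with $\epsilon=c^2/24$, and then Lemma C.4. We obtain a law $\nu'\ll V^{-1/2}\nu_{\mathcal Q}$ that is not singular to some member of $\mathcal G$. The same is then true of $V^{-1/2}\nu_{\mathcal Q}$. Multiplying by $V^{1/2}$ and taking marginals gives (b).

For the converse, let $\Gamma=\bigotimes_q\Gamma_q$, where $\Gamma_q$ is the Gaussian law in (b) for blocks of size at least two, and $\Gamma_q=\nu_q$ otherwise. Then $\rho(\nu,\Gamma)>0$. By (a), and because $A$ vanishes outside its blocks, $\mu=A\Gamma$ is a product law. It satisfies $\omega(\mu,A\nu)=\omega(\Gamma,\nu)>0$.

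Each $\Sigma$ has infinite rank, since otherwise (b) would make $\nu_q$ charge a finite-dimensional subspace. Thus $\mu$ satisfies Assumption 4. $\square$

**Proof of Corollary 1:** Under Assumption 4, the $r$ factor curves are almost surely linearly independent. The matrix $[g_t,g_t]=B_k[f_t,f_t]B_k^\top$ then has the same column space as $B_k$, so a singular break has $\omega_k=0$. The stated rotational breaks have $\omega_k=0$ by Theorem 3. The conclusion follows from Theorem 1(i). $\square$

**Proof of Theorem 4:** Identify laws with their densities. For $0<\theta<1$, define
$$b_n(\theta)=\sup_{\mu,\nu\in\mathcal P_n}\int\prod_p\mu_p(y_p)^\theta\Big\{|\det A|^{-n}\prod_q\nu_q\big((A^{-1}y)_q\big)\Big\}^{1-\theta}dy .$$
Since $\min(u,v)\le u^\theta v^{1-\theta}$, we have $\omega(\mu,A\nu)\le b_n(\theta)$.

Integrate first over the last grid coordinate of all $r$ curves, holding the others fixed. By homogeneity, the result is at most $b_1(\theta)$ times the corresponding integrand for the marginal densities of the first $n-1$ coordinates. Induction gives $b_n(\theta)\le b_1(\theta)^n$.

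We now use the theorem of Brascamp and Lieb (1976); see also Lieb (1990). For nonzero vectors $w_i\in\mathbb R^r$ and exponents $c_i\in(0,1)$, the supremum of
$$\int_{\mathbb R^r}\prod_i\varphi_i(w_i^\top y)^{c_i}\,dy$$
over probability densities $\varphi_i$ on $\mathbb R$ equals its supremum over centered Gaussian densities. Take the $w_i$ to be the rows of $\mathbb I_r$ and of $A^{-1}$. This gives
$$b_1(\theta)=\exp\Big\{-\inf_{U,V}\mathcal I_\theta(U,V)\Big\}.$$

By (3.1), $\mathcal I_\theta$ is continuous and concave in $\theta\in[0,1]$ and vanishes at both endpoints. It is convex in the logarithms of the diagonal entries of $U$ and $V$. Indeed, the Cauchy–Binet formula expresses the first determinant in (A.1) as a nonnegative combination of exponentials of linear forms in these variables, and the other terms are affine. The minimax theorem of Sion (1958) therefore gives
$$\sup_{0<\theta<1}\inf_{U,V}\mathcal I_\theta(U,V)=\kappa(A).$$
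This proves the upper bound.

For the lower bound, fix $U$ and $V$. Let the $n$ coordinate vectors be independent, with law $\mathcal N(0,U)$ under $\mu$ and $\mathcal N(0,V)$ under $\nu$. The theorem of Chernoff (1952) on the minimal sum of errors in testing two simple hypotheses gives
$$n^{-1}\log\omega(\mu,A\nu)\to-\max_\theta\mathcal I_\theta(U,V).$$
Optimizing over $U$ and $V$ proves that the exponent is exact.

For the stated $2\times2$ matrix, the convex function $\max_\theta\mathcal I_\theta$ is invariant under exchanging the two factors. We may therefore take $U$ and $V$ to be multiples of $\mathbb I_2$. Then $\psi_{1,2}=e^{2l\pm2\eta}$, where $\tanh\eta=b$ and $l\in\mathbb R$, and
$$\mathcal I_{1/2}=\tfrac12\{\log\cosh(\eta+l)+\log\cosh(\eta-l)\}\ge\log\cosh\eta .$$
At $l=0$, the function $\mathcal I_\theta$ is symmetric about $\theta=1/2$, so its maximum equals $\log\cosh\eta$. Hence $\kappa(A)=\log\cosh\eta=-\frac12\log(1-b^2)$. $\square$

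## Bibliography

Bai, J., X. Han, and Y. Shi (2020). Estimation and inference of change points in high-dimensional factor models. *Journal of Econometrics 219*, 66–100.

Baltagi, B. H., C. Kao, and F. Wang (2021). Estimating and testing high dimensional factor models with multiple structural changes. *Journal of Econometrics 220*, 349–365.

Berrendero, J. R., A. Cuevas, and J. L. Torrecilla (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *Journal of the American Statistical Association 113*, 1210–1218.

Bianchi, G. and H. Egnell (1991). A note on the Sobolev inequality. *Journal of Functional Analysis 100*, 18–24.

Brascamp, H. J. and E. H. Lieb (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics 20*, 151–173.

Briët, J., D. Castro-Silva, M. Walter, and F. Witteveen (2026). Testing bosonic and fermionic Gaussian states with a constant number of copies. *arXiv:2610.06794*.

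Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics 23*, 493–507.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing 36*, 287–314.

Delaigle, A. and P. Hall (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society, Series B 74*, 267–286.

Dolbeault, J., M. J. Esteban, A. Figalli, R. L. Frank, and M. Loss (2025). Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence. *Cambridge Journal of Mathematics 13*, 359–430.

Duan, J., J. Bai, and X. Han (2023). Quasi-maximum likelihood estimation of break point in high-dimensional factor models. *Journal of Econometrics 233*, 209–236.

Duan, J., J. Bai, and X. Han (2026). Taxonomy and estimation of multiple breakpoints in high-dimensional factor models. *arXiv:2503.06645*.

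Dümbgen, L. and D. E. Tyler (2005). On the breakdown properties of some multivariate M-functionals. *Scandinavian Journal of Statistics 32*, 247–264.

El Alaoui, A. and A. Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory 68*, 7423–7426.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis 23*, 532–569.

Ghurye, S. G. and I. Olkin (1962). A characterization of the multivariate normal distribution. *Annals of Mathematical Statistics 33*, 533–541.

Gurdogan, H. and G. Menz (2026). A sharp signal-to-noise threshold for quasi-maximum likelihood breakpoint estimation. *arXiv:2609.12271*.

Harchaoui, Z., F. Bach, and E. Moulines (2008). Kernel change-point analysis. *Advances in Neural Information Processing Systems 21*.

Iyer, V., B. O'Gorman, O. Parekh, K. Thompson, and A. Zhao (2026). Optimal testing of fermionic and bosonic Gaussian states. *arXiv:2609.39113*.

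Koo, B., B. Wong, and Z.-Y. Zhong (2023). Disentangling structural breaks in factor models for macroeconomic data. *arXiv:2303.00178*.

Lieb, E. H. (1990). Gaussian kernels have only Gaussian maximizers. *Inventiones Mathematicae 102*, 179–208.

Ma, S. and L. Su (2018). Estimation of large dimensional factor models with an unknown number of breaks. *Journal of Econometrics 207*, 1–29.

Mahvari, M. M. and G. Kramer (2023). Stability of Bernstein's theorem and soft doubling for vector Gaussian channels. *arXiv:2212.04484*.

Ritov, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. *Annals of Statistics 18*, 1829–1839.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics 8*, 171–176.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics 15*, 234–251.

Xu, C., H. Su, X. Liu, and J. You (2025). Detecting structural breaks in high-dimensional functional time series factor models. *Statistica Sinica*, preprint SS-2025-0014, doi:10.5705/ss.202025.0014.
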